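# Extended RC association models: compatibility with arbitrary margins and a class of Plackett-type copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extended RC association models of Forcina and Kateri, the margins and a matrix of $\phi$-scaled interactions determine at most one probability table. We ask which matrices determine a positive table for *every* choice of positive margins. For local and global logits, in any combination, we give a complete answer for all Cressie–Read divergences and for all smooth divergences with $\phi'$ concave. The key result is that, when $\phi'$ is concave, a constant global interaction, truncated if necessary at the Fréchet bounds, always defines a copula. Within the Cressie–Read family this happens exactly when $\lambda\le1$. The resulting copulas include the Plackett ($\lambda=0$) and Farlie–Gumbel–Morgenstern ($\lambda=1$) families and, for $\lambda<0$, become tail dependent beyond a sharp threshold. For tables of size at least $3\times3$ we also determine, for every smooth scale and all sixteen pairs of logit types, when margins and interactions are variation independent.

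## 1. Introduction

The RC association models of Goodman (1979) constrain the rank of the matrix of local log-odds ratios. Kateri and Papaioannou (1994) replaced the logarithm by the derivative $F=\phi'$ of the generator of a divergence, while Bartolucci and Forcina (2002) allowed global (G), continuation (C) and reverse continuation (R) logits besides local (L) ones. Building on Espendiller and Kateri (2016) and Espendiller (2017), Forcina and Kateri (2019) combined the two extensions. They proved that two tables with the same margins and the same scaled interactions coincide.

Their result does not say whether a table with given margins and interactions exists. Existence is needed whenever the association is held fixed while the margins move, as in standardizing a table (Mosteller, 1968) or in letting marginal logits depend on covariates (Dale, 1986). We call a matrix of interactions *margin-free* if it is compatible with all margins.

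On the logarithmic scale the main facts are classical, and we claim no novelty there. Every LL matrix is margin-free (Sinkhorn, 1967). So are the LG matrices of the proportional odds model (McCullagh, 1980) and the constant GG matrices (Plackett, 1965; Mardia, 1967). When $F(0+)=-\infty$, the LL case follows from the known positivity of $\phi$-projections (see Geenens et al., 2024). On the linear scale, a constant GG interaction gives the Farlie–Gumbel–Morgenstern (FGM) copula. Hürlimann (2017) extended this copula to all parameter values by truncation at the Fréchet bounds; see Saminger-Platz et al. (2024) for related constructions. The results on global logits rest on closed formulas, which are not available for a general divergence.

This paper derives a representation of the density which holds on any smooth scale. It shows that the Plackett and Hürlimann families are two members of a class containing one family of copulas for each concave $F$. We then characterize the margin-free matrices $(\gamma_{ij})$. For the Cressie–Read scale with parameter $\lambda$, put $\kappa=1/\lambda$ if $\lambda>0$ and $\kappa=\infty$ otherwise. The results are the following.

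| Types | Range of $\lambda$ | The matrix is margin-free if and only if |
|---|---|---|
| LL | all | every sum over a block of adjacent rows and columns lies in $[-\kappa,\kappa]$ |
| LG | all | $\gamma_{ij}=g_i$ and every sum of consecutive $g_i$ lies in $[-\kappa,\kappa]$ |
| GG | all | $\gamma_{ij}=\theta$ with $\lvert\theta\rvert\le\kappa$ |
| LC, CC | $\lambda\le0$ | no condition |
| CG | $0\le\lambda\le1$ | $\gamma_{ij}=g_i$ and (10) below holds |

The first three lines hold also for every concave scale, with $\kappa=-F(0+)$. The last line becomes false for every $\lambda<0$. For continuation logits outside the stated ranges we do not obtain a full characterization.

Section 2 fixes the notation and Section 3 introduces the new copulas. Compatibility with arbitrary margins is studied in Section 4 and illustrated on a model for social mobility in Section 5. A counterexample for the CG case is in the Appendix.

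## 2. Preliminaries

Let $(\pi_{ij})$ be the $I_1\times I_2$ table of probabilities of two categorical variables $X_1,X_2$, with margins $\pi_{i+}$ and $\pi_{+j}$. Unless stated otherwise, tables and margins are strictly positive. Write $U_i=P(X_1\le i)$ and $V_j=P(X_2\le j)$.

### 2.1. Divergences and scales

A *scale* is a twice continuously differentiable function $F$ on $(0,\infty)$ with $F'>0$ and $F(1)=0$. It corresponds to the divergence generated by $\phi(x)=\int_1^xF$. Put
$$\kappa=-F(0+)\in(0,\infty].$$
The divergences of Cressie and Read (1984) give the *power scales* $F_\lambda(x)=(x^\lambda-1)/\lambda$, with $F_0=\log$. These are concave exactly when $\lambda\le1$.

### 2.2. Generalized logits and scaled interactions

For a variable with $I$ categories, a cut point $i<I$ determines two sets:

- $E(i,0)$ is $\{i\}$ for types L, C and $\{1,\dots,i\}$ for types G, R;
- $E(i,1)$ is $\{i+1\}$ for types L, R and $\{i+1,\dots,I\}$ for types G, C.

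For a set of rows $\mathcal A$ and a set of columns $\mathcal B$, let
$$\varrho(\mathcal A,\mathcal B)=\frac{P(X_1\in\mathcal A,\,X_2\in\mathcal B)}{P(X_1\in\mathcal A)P(X_2\in\mathcal B)}.$$
With $E_1,E_2$ denoting the sets for rows and columns, the interactions of Forcina and Kateri are
$$\gamma_{ij}=\sum_{a,b\in\{0,1\}}(-1)^{a+b}F\big[\varrho(E_1(i,a),E_2(j,b))\big],\qquad i<I_1,\ j<I_2. \tag{1}$$

Given the scale and the logit types, a real $(I_1-1)\times(I_2-1)$ matrix $\boldsymbol\gamma$ is *margin-free* if, for each pair of margins, some table with those margins satisfies (1). Margins and interactions are *variation independent* if every matrix is margin-free.

Reversing the categories of a variable turns type R into type C, and transposition exchanges the two types. It is therefore enough to consider LL, LG, GG, LC, CC and CG.

## 3. A new class of copulas

### 3.1. Constant interactions of type GG

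For $u,v\in(0,1)$ put $u_0=u$, $u_1=1-u$, $v_0=v$, $v_1=1-v$. Let $C^-=\max(0,u+v-1)$ and $C^+=\min(u,v)$ be the Fréchet bounds. The $2\times2$ table with these margins and first cell $z\in(C^-,C^+)$ has ratios
$$\varrho_{ab}=1+(-1)^{a+b}\,t\,m_{ab},\qquad m_{ab}=u_{1-a}v_{1-b},\qquad t=\frac{z-uv}{u_0u_1v_0v_1}. \tag{2}$$
Note that $\sum m_{ab}=1$. The interaction
$$\Gamma(u,v,z)=\sum_{ab}(-1)^{a+b}F(\varrho_{ab})$$
has a positive derivative in $z$ and vanishes at $z=uv$.

For real $\theta$, define $C_{F,\theta}(u,v)$ as the unique point of $[C^-,C^+]$ such that $\Gamma(u,v,\cdot)<\theta$ to its left and $\Gamma(u,v,\cdot)>\theta$ to its right. Thus it solves
$$\Gamma\big(u,v,C(u,v)\big)=\theta \tag{3}$$
if a solution exists, and equals one of the Fréchet bounds otherwise. On the boundary of the unit square set $C_{F,\theta}=C^-=C^+$.

By construction, $C_{F,\theta}$ is exchangeable, radially symmetric and non-decreasing in $\theta$. It equals $uv$ at $\theta=0$, tends to $C^\pm$ as $\theta\to\pm\infty$, and satisfies
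$$C_{F,-\theta}(u,v)=u-C_{F,\theta}(u,1-v). \tag{4}$$
It is a copula if and only if it gives non-negative mass to every rectangle.

### 3.2. A representation of the density

Define a $2\times2$ table of probabilities $\boldsymbol w$, with margins $w_{a+}$ and $w_{+b}$, by
$$w_{ab}\propto m_{ab}F'(\varrho_{ab})\propto \frac{F'(\varrho_{ab})}{u_av_b}.$$

**Lemma 1.** *Let $F$ be any scale. Near a point where (3) has a solution, $C=C_{F,\theta}$ is twice continuously differentiable, and $c=\partial_u\partial_vC$ is given by*
$$c=\sum_{ab}w_{ab}\varrho_{ab}-2t\det\boldsymbol w-\sum_{ab}T_{ab}, \tag{5}$$
*where*
$$T_{ab}=t^2m_{ab}\,w_{ab}(1-w_{a+})(1-w_{+b})\frac{F''(\varrho_{ab})}{F'(\varrho_{ab})}.$$

*Proof.* Smoothness follows from the implicit function theorem. Put
$$x_0=\frac{\partial_uC}{v_0},\quad x_1=\frac{1-\partial_uC}{v_1},\quad y_0=\frac{\partial_vC}{u_0},\quad y_1=\frac{1-\partial_vC}{u_1}.$$
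The cells $u_av_b\varrho_{ab}$ are $C$, $u-C$, $v-C$ and $1-u-v+C$. Hence
$$\partial_u\varrho_{ab}=(-1)^a\frac{x_b-\varrho_{ab}}{u_a},\qquad \partial_v\varrho_{ab}=(-1)^b\frac{y_a-\varrho_{ab}}{v_b},$$
$$\partial_u\partial_v\varrho_{ab}=(-1)^{a+b}\,\frac{c-x_b-y_a+\varrho_{ab}}{u_av_b}.$$

Differentiating (3) in $u$ gives $\sum_{ab}w_{ab}(-1)^bv_b(x_b-\varrho_{ab})=0$. The factor $(-1)^bv_b(x_b-\varrho_{ab})$ does not depend on $b$, because $\sum_bv_bx_b=\sum_bv_b\varrho_{ab}=1$. From this and the symmetric argument in $v$,
$$x_b=\sum_aw_{a+}\varrho_{ab},\qquad y_a=\sum_bw_{+b}\varrho_{ab}. \tag{6}$$

Differentiating (3) in both $u$ and $v$ gives
$$c=\sum_{ab}w_{ab}(x_b+y_a-\varrho_{ab})-\sum_{ab}w_{ab}\frac{F''(\varrho_{ab})}{F'(\varrho_{ab})}(x_b-\varrho_{ab})(y_a-\varrho_{ab}).$$
By (6), the first sum is $\sum(2w_{a+}w_{+b}-w_{ab})\varrho_{ab}$. Since $w_{a+}w_{+b}=w_{ab}-(-1)^{a+b}\det\boldsymbol w$ and $\sum(-1)^{a+b}\varrho_{ab}=t$, it equals $\sum w_{ab}\varrho_{ab}-2t\det\boldsymbol w$. Finally, (2) and (6) give
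$$\varrho_{ab}-x_b=(-1)^{a+b}t(1-w_{a+})v_{1-b},\qquad \varrho_{ab}-y_a=(-1)^{a+b}t(1-w_{+b})u_{1-a},$$
so the second sum is $\sum T_{ab}$. $\Box$

**Theorem 1.**

*(i) If $F$ is a concave scale or any power scale, and $|\theta|\le\kappa$, then $C_{F,\theta}$ solves (3) throughout the open unit square and is a copula with strictly positive density there.*

*(ii) If $F$ is a concave scale, $C_{F,\theta}$ is a copula for every real $\theta$.*

*(iii) On the power scale $F_\lambda$, the function $C_{F_\lambda,\theta}$ is a copula for every real $\theta$ if and only if $\lambda\le1$.*

*Proof.* (i) The case $\theta=0$ is trivial, so by (4) we may take $\theta>0$. For $t>0$, all four terms of $\Gamma$ are positive and increasing in $t$. As $z\uparrow C^+$, one of $\varrho_{01},\varrho_{10}$ tends to $0$ and its term tends to $\kappa$. Thus (3) has a solution at every point, with $t>0$. It remains to show that $c>0$. Integration then gives positive mass to interior rectangles, and those touching the boundary follow by continuity, since $C^-\le C\le C^+$.

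Suppose first that $F$ is concave. Then each $T_{ab}\le0$. Moreover $m_{00}m_{11}=m_{01}m_{10}$ and
$$F'(\varrho_{00})F'(\varrho_{11})\le F'(1)^2\le F'(\varrho_{01})F'(\varrho_{10}),$$
so $\det\boldsymbol w\le0$. By (5), $c>0$.

Now let $F=F_\lambda$ with $\lambda>1$. Put $d_{ab}=tm_{ab}=|\varrho_{ab}-1|$ and $e_{ab}=|\varrho_{ab}^\lambda-1|$. Then $w_{ab}\propto d_{ab}\varrho_{ab}^{\lambda-1}$,
$$T_{ab}=(\lambda-1)\,t\,d_{ab}\,w_{ab}(1-w_{a+})(1-w_{+b})/\varrho_{ab},$$
and (3) reads
$$\sum_{ab}e_{ab}=\lambda\theta\le1. \tag{7}$$

*Diagonal cells and the determinant.* We have $e_{ab}\ge d_{ab}$ in every cell and $e_{aa}\ge\lambda d_{aa}$. So (7) gives $t+(\lambda-1)d_{aa}\le1$ for $a=0,1$. Therefore $t\le1$ and
$$T_{aa}\le t(1-t)w_{aa}\le\tfrac14w_{aa},\qquad 2t\det\boldsymbol w\le2w_{00}w_{11}\le\tfrac12(w_{00}+w_{11}).$$

*Off-diagonal cells.* Every cell satisfies $\lambda d_{hk}\varrho_{hk}^{\lambda-1}\le2e_{hk}$. On the diagonal this holds because $\varrho_{hh}^{\lambda-1}\le\varrho_{hh}^\lambda\le2$. Off the diagonal it holds because
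$$e_{hk}=\int_{\varrho_{hk}}^1\lambda s^{\lambda-1}ds\ge\lambda d_{hk}\varrho_{hk}^{\lambda-1}.$$
Fix $a\ne b$ and write $r=\varrho_{ab}$, $d=1-r$. By (7), the $e_{hk}$ of the other three cells add up to at most $r^\lambda$. Hence
$$\frac{1-w_{ab}}{w_{ab}}\le\frac{2r^\lambda}{\lambda d\,r^{\lambda-1}},\qquad\text{so}\qquad 1-w_{ab}\le\frac{2r}{2r+\lambda d}\le\frac{2r}{1+(\lambda-1)d}.$$
Using $(1+s)^2\ge4s$, we get
$$(1-w_{a+})(1-w_{+b})\le(1-w_{ab})^2\le\frac{r^2}{(\lambda-1)d}.$$
Together with $t\le1$, this gives $T_{ab}\le w_{ab}\varrho_{ab}$.

Insert these bounds in (5) and use $\varrho_{aa}\ge1$. The result is $c\ge\frac14(w_{00}+w_{11})>0$.

(ii) For $\varepsilon>0$, the scale $F+\varepsilon\log$ is concave and has $\kappa=\infty$. By (i) it gives a copula for every $\theta$. As $\varepsilon\to0$, its function $\Gamma$ converges pointwise to that of $F$, which is strictly increasing in $z$. These copulas therefore converge pointwise to $C_{F,\theta}$, and a pointwise limit of copulas is a copula.

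(iii) Sufficiency follows from (ii). Let $\lambda>1$ and $u=v=1/2$, and let $\theta\uparrow2^\lambda/\lambda$, so that $t\uparrow4$. Then $\varrho_{aa}\to2$ and $w_{aa}\to1/2$, while $w_{a+}=w_{+b}=1/2$. In (5), the first two terms cancel in the limit, $T_{01}$ and $T_{10}$ are positive, and $T_{aa}\to(\lambda-1)/4$. Thus $c$ is eventually negative at the centre of the square. $\Box$

### 3.3. Special cases and tail dependence

Write $C_{\lambda,\theta}$ for $C_{F_\lambda,\theta}$. For $\lambda=0$ this is the Plackett copula with odds ratio $e^\theta$. For $\lambda=1$ we have $\Gamma=t$, so $C_{1,\theta}$ is $uv+\theta u(1-u)v(1-v)$ truncated at $C^\pm$. This is Hürlimann's copula, and it is the FGM copula when $|\theta|\le1$.

Neither the Plackett nor the FGM copula has tail dependence. Negative values of $\lambda$ behave differently.

**Proposition 1.** *Let $\lambda<0$ and $\theta>0$. The lower and upper tail dependence coefficients of $C_{\lambda,\theta}$ both equal*
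$$\lim_{u\to0}\frac{C_{\lambda,\theta}(u,u)}{u}=\max\left\{0,\ 1-\left(\frac{1+|\lambda|\theta}{2}\right)^{1/\lambda}\right\},$$
*which is positive exactly when $\theta>1/|\lambda|$. Moreover, if $s\in(0,1)$ and $\theta=(1-s)^\lambda/|\lambda|$, then $C_{\lambda,\theta}$ tends to the Fréchet mixture $(1-s)uv+sC^+$ as $\lambda\to-\infty$.*

*Proof.* Here $|\lambda|\Gamma=\varrho_{01}^\lambda+\varrho_{10}^\lambda-\varrho_{00}^\lambda-\varrho_{11}^\lambda$. For fixed $x\in(0,1)$,
$$|\lambda|\Gamma(u,u,xu)\to2(1-x)^\lambda-1\qquad(u\to0).$$
The limit increases strictly from $1$ to $\infty$ with $x$. So $C(u,u)/u$ converges to the point where it crosses $|\lambda|\theta$, or to $0$ if $|\lambda|\theta\le1$. Radial symmetry gives the upper tail.

For the last claim, let $r=\min(\varrho_{01},\varrho_{10})=1-(C-uv)/(C^+-uv)$. Equation (3) implies $r^\lambda-1\le(1-s)^\lambda\le2r^\lambda$, whence $r\to1-s$. $\Box$

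## 4. Compatibility with arbitrary margins

For $h,v\in(0,1)$, with $\bar v=1-v$, define
$$D(h,v)=F\big((1-h)/\bar v\big)-F(h/v).$$
As a function of $h$, it has a negative derivative and vanishes at $h=v$. Its range is the open interval
$$\big(-\kappa-F(1/v),\ \kappa+F(1/\bar v)\big),$$
which contains every real number of absolute value at most $\kappa$.

Let $H_{\mathcal A}(j)=P(X_2\le j\mid X_1\in\mathcal A)$. When the column logits are of type G, (1) becomes
$$\gamma_{ij}=D\big(H_{E_1(i,1)}(j),V_j\big)-D\big(H_{E_1(i,0)}(j),V_j\big). \tag{8}$$

### 4.1. Two necessary conditions

The next two lemmas hold on any scale.

**Lemma 2.** *If the column logits are of type G and $\boldsymbol\gamma$ is margin-free, then $\gamma_{ij}$ does not depend on $j$.*

*Proof.* Fix the row margin and $j\le I_2-2$. Take tables with interactions $\boldsymbol\gamma$ in which $V_j$ and $V_{j+1}$ both tend to $1/2$. Along a subsequence, $H_{\mathcal A}(j)$ and $H_{\mathcal A}(j+1)$ have a common limit $h_{\mathcal A}$ for each $\mathcal A$. If $\kappa<\infty$, then $D$ is continuous up to $h=0$ and $h=1$, and (8) gives $\gamma_{ij}=\gamma_{i,j+1}$.

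If $\kappa=\infty$, the same conclusion follows once the limits $0$ and $1$ are excluded. At these points $D$ tends to $+\infty$ and $-\infty$ respectively. By (8), $h_{E_1(i,0)}=0$ if and only if $h_{E_1(i,1)}=0$. One such zero forces a zero limit in every row. This is immediate for type G, follows through adjacent rows for type L, and follows from $E_1(i,0)\cup E_1(i,1)=E_1(i-1,1)$ for type C. But the limits in the rows have weighted average $1/2$. The limit $1$ is excluded in the same way. $\Box$

**Lemma 3.** *Let $\boldsymbol\gamma$ be margin-free. Let $\mathcal A_0,\mathcal A_1$ be disjoint non-empty sets of rows and $\mathcal B_0,\mathcal B_1$ disjoint non-empty sets of columns. If $\sum_{ab}(-1)^{a+b}F[\varrho(\mathcal A_a,\mathcal B_b)]$ has the same value $s$ in all tables with interactions $\boldsymbol\gamma$, then $|s|\le\kappa$.*

*Proof.* Let $P(X_1\in\mathcal A_1)$ and $P(X_2\in\mathcal B_1)$ tend to $1$. Then $\varrho(\mathcal A_1,\mathcal B_1)\to1$, while
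$$\varrho(\mathcal A_0,\mathcal B_1)\le1/P(X_2\in\mathcal B_1),\qquad \varrho(\mathcal A_1,\mathcal B_0)\le1/P(X_1\in\mathcal A_1).$$
Since $F[\varrho(\mathcal A_0,\mathcal B_0)]>-\kappa$, we obtain $s\ge-\kappa$. Exchanging $\mathcal A_0$ and $\mathcal A_1$ gives $s\le\kappa$. $\Box$

### 4.2. Local and global logits

#### 4.2.1. Logits of type LL

The proof uses the variational description of these models due to Kateri and Papaioannou (1994). The new part is the case $\kappa<\infty$.

**Proposition 2.** *On any scale, a matrix of type LL is margin-free if and only if*
$$\Big|\sum_{i=i_1}^{i_2}\sum_{j=j_1}^{j_2}\gamma_{ij}\Big|\le\kappa\qquad\text{for all } i_1\le i_2,\ j_1\le j_2.$$

*Proof.* The block sum telescopes to the contrast of rows $i_1,i_2+1$ and columns $j_1,j_2+1$. Necessity therefore follows from Lemma 3.

For sufficiency, fix the margins. Put $\upsilon_{ij}=\sum_{h<i,\,k<j}\gamma_{hk}$ and $r_{ij}=\pi_{ij}/(\pi_{i+}\pi_{+j})$, and minimize
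$$\sum_{ij}\pi_{i+}\pi_{+j}\,\phi(r_{ij})-\sum_{ij}\upsilon_{ij}\pi_{ij}$$
over the non-negative tables with these margins. The objective is lower semicontinuous and finite at independence, so a minimizer exists.

Suppose the minimizer has $\pi_{ij}=0$. If $\kappa=\infty$, the derivative towards the independence table is $-\infty$, a contradiction.

If $\kappa<\infty$, note that each row and each column of $(r_{ij})$ has weighted mean $1$. We may therefore choose $k$ with $r_{kj}>1$, and then $l$ with $r_{il}>r_{kl}$. The cells $(k,j)$ and $(i,l)$ are positive. Moving mass from them to $(i,j)$ and $(k,l)$ changes the objective at the rate
$$-\kappa-F(r_{kj})+[F(r_{kl})-F(r_{il})]-(\upsilon_{ij}+\upsilon_{kl}-\upsilon_{kj}-\upsilon_{il}).$$
The last term is a block sum up to sign, so the rate is negative, again a contradiction.

Thus the minimizer is positive. Stationarity under the same moves within adjacent rows and columns is exactly (1). $\Box$

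#### 4.2.2. Logits of type GG

**Proposition 3.** *On a concave scale or any power scale, a matrix of type GG is margin-free if and only if all its entries equal one number $\theta$ with $|\theta|\le\kappa$.*

*Proof.* Necessity follows from Lemma 2, applied to rows and to columns, and from Lemma 3. Conversely, by Theorem 1(i), $P(X_1\le i,X_2\le j)=C_{F,\theta}(U_i,V_j)$ defines a positive table with the required margins and interactions. $\Box$

#### 4.2.3. Logits of type LG

For a differentiable function $H:(0,1)\to(0,1)$, put $x=H(v)/v$ and $y=(1-H(v))/\bar v$, and define
$$A=\bar vF'(x)+vF'(y),\qquad B=\bar vxF'(x)+vyF'(y),$$
$$Q=v\bar v(x-y)[F'(x)-F'(y)],\qquad \beta=-v\bar v\,\frac{d}{dv}D(H(v),v).$$
Both $A$ and $B$ are positive. Direct calculation, using $x'=(H'-x)/v$ and $y'=(y-H')/\bar v$, gives
$$H'=\frac{B+\beta}{A}=\bar vx+vy+\frac{Q+\beta}{A}. \tag{9}$$

**Proposition 4.** *On a concave scale or any power scale, a matrix of type LG is margin-free if and only if $\gamma_{ij}=g_i$ for all $i,j$, with $|g_{i_1}+\dots+g_{i_2}|\le\kappa$ for all $i_1\le i_2$.*

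*Proof.* Necessity follows from Lemmas 2 and 3, since the sum telescopes to a contrast of rows $i_1$ and $i_2+1$.

For sufficiency, let $\mu_i=\sum_{h<i}g_h$, so that $\max\mu_i-\min\mu_i\le\kappa$. For $v\in(0,1)$ and $\alpha\in[\min\mu_i,\max\mu_i]$, define $H_i\in(0,1)$ by $D(H_i,v)=\mu_i-\alpha$. The sum $\sum_i\pi_{i+}H_i$ has a positive derivative in $\alpha$. It is at most $v$ at the left end point and at least $v$ at the right one. So there is a unique $\alpha(v)$ with
$$\sum_i\pi_{i+}H_i(v)=v,$$
and it is differentiable by the implicit function theorem.

By (8), it is enough to prove that every $H_i'>0$. The values $H_i(V_j)$, $j<I_2$, are then the conditional distribution functions of the required table.

In (9), $\beta=v\bar v\alpha'(v)$ is the same for all rows. Each of $x_i$, $y_i$ and $H_i'$ has mean $1$ under the weights $\pi_{i+}$. Averaging (9) therefore gives $\sum_k\pi_{k+}(Q_k+\beta)/A_k=0$, and so $\beta\ge-\max_kQ_k$.

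If $F$ is concave, then $Q_k\le0$, so $\beta\ge0$ and $H_i'>0$. If $F=F_\lambda$ with $\lambda>1$, then
$$Q_k\le v\bar v\,|x_k^\lambda-y_k^\lambda|=v\bar v\,\lambda|\mu_k-\alpha|\le v\bar v.$$
Since $\max(x_i,y_i)\ge1$, we also have $B_i=\bar vx_i^\lambda+vy_i^\lambda\ge\min(v,\bar v)>v\bar v$. Hence $B_i+\beta>0$. $\Box$

**Remark 1.** Consider a non-null RC(1) matrix $\gamma_{ij}=\psi(\mu_{i+1}-\mu_i)(\nu_{j+1}-\nu_j)$, with logits of type L or G, on a concave or power scale. By Propositions 2–4, it is margin-free if and only if the scores of each G variable are equally spaced and $|\psi|R_1R_2\le\kappa$. Here $R_\ell$ is the range of the scores for an L variable and their absolute spacing for a G variable. By Lemma 2, a matrix of rank two or more is never margin-free when a global logit is used.

### 4.3. Continuation logits

#### 4.3.1. Logits of type LC and CC

**Proposition 5.** *On any scale with $\kappa=\infty$, every matrix of type LC or CC is margin-free.*

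*Proof.* For LC we fill in the columns from left to right. Suppose the masses $\tau_i=P(X_1=i,X_2\ge j)>0$ have been determined, with sum $P(X_2\ge j)$; for $j=1$ they are the $\pi_{i+}$. The function
$$f_i(s)=F\Big(\frac{\tau_i-s}{\pi_{i+}(1-V_j)}\Big)-F\Big(\frac{s}{\pi_{i+}\pi_{+j}}\Big)$$
is a decreasing bijection of $(0,\tau_i)$ onto $\mathbb R$. Set $\pi_{ij}=f_i^{-1}(\sum_{h<i}\gamma_{hj}-\alpha)$. As $\alpha$ runs over $\mathbb R$, the sum $\sum_i\pi_{ij}$ runs over $(0,P(X_2\ge j))$, so some $\alpha$ makes it equal to $\pi_{+j}$. Then (1) holds in column $j$, and the remaining masses $\tau_i-\pi_{ij}$ are positive.

For CC we construct $S_{ij}=P(X_1\ge i,X_2\ge j)$. The margins give $S_{i1}$ and $S_{1j}$, and we take the cut points in lexicographic order. The $2\times2$ table at $(i,j)$ has total $S_{ij}$, second row total $S_{i+1,j}$ and second column total $S_{i,j+1}$. Suppose the last two lie in $(0,S_{ij})$.

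As the cell $S_{i+1,j+1}$ runs between its Fréchet bounds, the interaction increases from $-\infty$ to $\infty$. So it equals $\gamma_{ij}$ at a point where all four cells are positive. This gives
$$\pi_{ij}>0,\qquad 0<S_{i+1,j+1}<\min(S_{i+1,j},S_{i,j+1}).$$
These are the inequalities required at later steps, and they also make the last row and column positive. $\Box$

**Corollary 1.** *Let $I_1,I_2\ge3$. For any scale and any pair of logit types, margins and interactions are variation independent if and only if $\kappa=\infty$ and neither type is G.*

*Proof.* Sufficiency is given by Propositions 2 and 5. For necessity, Lemma 2 excludes type G, and Lemma 3 gives $|\gamma_{11}|\le\kappa$ for every margin-free matrix. $\Box$

#### 4.3.2. Logits of type CG

**Proposition 6.** *On a power scale with $0\le\lambda\le1$, a matrix of type CG is margin-free if and only if $\gamma_{ij}=g_i$ for all $i,j$ and*
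$$\Big|\sum_{h\in\mathcal S}g_h\Big|+|g_i|\le\kappa\qquad\text{for all } i<I_1 \text{ and } \mathcal S\subseteq\{1,\dots,i-1\}. \tag{10}$$

*Proof.* Let $q_i=P(X_1>i\mid X_1\ge i)$. At a column cut with cumulative probability $v$, let $H_i$ and $K_i$ be the conditional distribution functions of $X_2$ given $X_1=i$ and $X_1\ge i$. By Lemma 2 we may assume $\gamma_{ij}=g_i$. The equations to be satisfied are then $K_1=v$ and
$$K_i=(1-q_i)H_i+q_iK_{i+1},\qquad D(K_{i+1},v)-D(H_i,v)=g_i. \tag{11}$$

For the necessity of (10) we may take $\kappa<\infty$, so that $D(\cdot,v)$ is uniformly continuous. If $q_i\to1$, the pair $(D(H_i,v),D(K_{i+1},v))$ differs from $D(K_i,v)$ by $(-g_i,0)$ in the limit. If $q_i\to0$, it differs by $(0,g_i)$. The $q_i$ can be chosen freely, so each number $\sum_{h\in\mathcal S}g_h\pm g_i$ lies in the closure of the range of $D(\cdot,v)$, for every $v$. The intersection of these closures is $[-\kappa,\kappa]$.

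For sufficiency we construct differentiable functions $K_i(v)$ with two properties: $D(K_i(v),v)$ is a combination of $g_1,\dots,g_{i-1}$ with coefficients in $[0,1]$, and the function $\beta$ attached to $K_i$ in (9), say $\beta_i$, is non-negative. Both hold for $K_1=v$.

Given $K_i$ and $s\in[0,1]$, condition (10) allows us to solve
$$D(H_i,v)=D(K_i,v)-sg_i,\qquad D(K_{i+1},v)=D(K_i,v)+(1-s)g_i.$$
The mixture in (11) lies weakly on opposite sides of $K_i$ at $s=0$ and $s=1$, so some $s$ solves (11). The solution $(H_i,K_{i+1})$ is unique and differentiable in $v$, because $\partial D/\partial h<0$. The functions $H_i$ and $K_{i+1}$ share the same $\beta=\beta_{i+1}$.

Now $B/A=M_\lambda^{\lambda}M_{\lambda-1}^{1-\lambda}$, where $M_p$ is the power mean of $x,y$ with weights $\bar v,v$. Power means of order at most $1$ are concave, and so is a weighted geometric mean of positive concave functions. Thus, for fixed $v$, $B/A$ is concave in $H$. Differentiating the mixture in (11) and using (9), we find
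$$\beta_{i+1}\Big[\frac{1-q_i}{A(H_i)}+\frac{q_i}{A(K_{i+1})}\Big]\ge\frac{\beta_i}{A(K_i)}\ge0.$$
This completes the induction. By (9), the functions $H_1,\dots,H_{I_1-1}$ and $H_{I_1}=K_{I_1}$ are strictly increasing, so they define the required table. $\Box$

For $\lambda<0$, condition (10) is void and the scale is concave. By analogy with Propositions 3 and 4, one might expect every CG matrix with $\gamma_{ij}=g_i$ to be margin-free. The Appendix shows that this fails for every $\lambda<0$ when $I_1,I_2\ge3$.

## 5. Application

For the British mobility table of Mosteller (1968), Forcina and Kateri (2019) select an RC(1) model of type GG with $\lambda=-0.04$. Their estimated scores are not equally spaced, so by Remark 1 the fitted association cannot be transferred to all margins.

The failure does not require extreme margins. The reported estimates give
$$\gamma_{11}=1.98\times1.3267\times1.3312\approx3.50,\qquad \gamma_{12}=1.98\times1.3267\times1.0363\approx2.72.$$
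Consider a population with 20% of the fathers in the first class, and with 20% and 4% of the sons in the first two classes. Then
$$\Gamma(0.2,\,0.20,\,0.14)\approx3.37<\gamma_{11},\qquad \Gamma(0.2,\,0.24,\,0.14)\approx2.80>\gamma_{12}.$$
These inequalities would force $\pi_{11}>0.14>\pi_{11}+\pi_{12}$, so no such population has the fitted interactions. On the same scale, every LL or CC matrix can be transferred to all margins by Corollary 1, and so can every constant GG matrix by Proposition 3.

## Appendix

Let $\lambda=-a<0$ and $I_1,I_2\ge3$. We show that a CG matrix with $\gamma_{ij}=g_i$ and
$$ag_1=-(4/3)^a,\qquad ag_2=1-2^a$$
is not margin-free. On this scale,
$$aD(h,v)=(v/h)^a-\big(\bar v/(1-h)\big)^a.$$

Suppose the matrix is margin-free. Give probabilities $1-2\varepsilon,\varepsilon,\varepsilon$ to the events $X_1=1$, $X_1=2$, $X_1\ge3$, and let $\varepsilon\to0$. At a column cut with cumulative probability $v$, we have $H_1\to v$. By (11), $(H_2,K_3)$ converges to the unique solution $(h_2,h_3)\in(0,1)^2$ of
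$$h_2+h_3=2h,\qquad D(h,v)=g_1,\qquad D(h_3,v)-D(h_2,v)=g_2.$$
Any two values of $v$ can occur as cuts of the same table, so $h_3(v)$ must be non-decreasing in $v$.

Now let $v\to0$ and put $\delta=\min(a,1)$. Since $D(1/4,v)>g_1$, we have $h>1/4$. The equation
$$\big(\bar v/(1-h)\big)^a=(4/3)^a+(v/h)^a$$
then shows that $\xi=2h-1/2$ is positive and of order $O(v^\delta)$. For small $v$, the function
$$\Psi_v(y)=aD(2h-y,v)-aD(y,v),\qquad 0<y<2h,$$
is strictly increasing, and $\Psi_v(h_3)=2^a-1$.

For fixed $y\in(0,1/2)$,
$$\Psi_v(y)\to(1-y)^{-a}-(1/2+y)^{-a}<2^a-1,$$
so $\liminf_{v\to0}h_3(v)\ge1/2$. On the other hand,
$$\Psi_v(1/2)=2^a-1+(v/\xi)^a+O(v^\delta).$$
The term $(v/\xi)^a$ is at least a positive multiple of $v^{a(1-\delta)}$, and $a(1-\delta)<\delta$. Hence $h_3(v)<1/2$ for all small $v$. A non-decreasing function cannot have both properties, which is the required contradiction.

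## References

Bartolucci, F. and Forcina, A. (2002). Extended RC association models allowing for order restrictions and marginal modeling. *J. Amer. Statist. Assoc.* 97, 1192–1199.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B* 46, 440–464.

Dale, J. R. (1986). Global cross-ratio models for bivariate, discrete, ordered responses. *Biometrics* 42, 909–917.

Espendiller, M. (2017). *Association in Contingency Tables*. Ph.D. thesis, RWTH Aachen University.

Espendiller, M. and Kateri, M. (2016). A family of association measures for 2×2 contingency tables based on the φ-divergence. *Statist. Methodol.* 30, 45–61.

Forcina, A. and Kateri, M. (2019). An extended class of RC association models: estimation and main properties. arXiv:1910.13848.

Geenens, G., Kojadinovic, I. and Martini, T. (2024). On the differentiability of φ-projections in the discrete finite case. arXiv:2407.05997.

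Goodman, L. A. (1979). Simple models for the analysis of association in cross-classifications having ordered categories. *J. Amer. Statist. Assoc.* 74, 537–552.

Hürlimann, W. (2017). A comprehensive extension of the FGM copula. *Statist. Papers* 58, 373–392.

Kateri, M. and Papaioannou, T. (1994). f-divergence association models. *Int. J. Math. Statist. Sci.* 3, 179–203.

Mardia, K. V. (1967). Some contributions to contingency-type bivariate distributions. *Biometrika* 54, 235–249.

McCullagh, P. (1980). Regression models for ordinal data. *J. Roy. Statist. Soc. B* 42, 109–142.

Mosteller, F. (1968). Association and estimation in contingency tables. *J. Amer. Statist. Assoc.* 63, 1–28.

Plackett, R. L. (1965). A class of bivariate distributions. *J. Amer. Statist. Assoc.* 60, 516–522.

Saminger-Platz, S., Kolesárová, A., Šeliga, A., Mesiar, R. and Klement, E. P. (2024). On comprehensive families of copulas involving the three basic copulas and transformations thereof. *Dependence Modeling*, doi:10.1515/demo-2024-0007.

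Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 402–405.
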